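# Continuous Volumetric Spanners: the Price of a Stable Exploration Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every convex body in $\mathbb R^d$ has a volumetric spanner with $O(d)$ points, but the spanner is not unique. We ask how many points are needed if it must depend continuously on the body, and show that the answer is $(\frac12+o(1))\,d^2/\ln d$.

More generally, for $N\gg d$ the best efficiency of a continuously chosen experimental design on $N$ points is $(1+o(1))(1-(d/N)^{2/d})$. A continuous version of John's decomposition therefore needs exponentially many points, even if it may lose a constant factor. For symmetric bodies that depend on only $k$ parameters, we show that the required spanner size is $\min\{d+\sqrt{dk},\,d^2/\ln d\}$ up to logarithmic factors.

## 1 Introduction

A learner who must estimate a linear function over a large action set has to decide where to measure it. The barycentric spanners of [AK08] and the contact points of the John ellipsoid are two standard choices. Hazan, Karnin and Meka [HKM13] combined their advantages in the *volumetric spanner*. This is a set of actions such that one noisy measurement at each predicts the value of any action as accurately as measuring it directly. They proved that $12d$ points always suffice. Local search finds $3d$ such points [BMV23], and exact determinant maximization gives $2d-1$ (see [MO18] and [BMV23, Lemma 3.4]).

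One property of the John ellipsoid is lost along the way. That ellipsoid is unique and moves continuously with the body, while [HKM13] observe that a minimal volumetric ellipsoid is not unique even for a triangle. Can the ties be broken, perhaps at the cost of some extra points, so that nearby bodies receive nearby spanners? One wants this when the action set is itself an estimate or depends on a context. It is also a prerequisite for producing the spanner with a continuous model, such as a neural network.

We show that the cost is a factor of order $d/\ln d$ in the number of points, and we determine the leading constant. The obstruction is topological, so it applies however the spanner is computed and however poor its modulus of continuity may be.

**Continuous selection.** A single point of a convex body is easy to select continuously, for instance the Steiner point (see [AGM21]). Obstructions appear when the output must satisfy a non-convex requirement. Meulemans, Verbeek and Wulms [MVW19] show that no continuous rule approximates the smallest oriented bounding box of a planar point set. Dym, Lawrence and Siegel [DLS24] bound the support size of continuous weighted frames for group actions. Topological covering theorems also give lower bounds in list-replicable learning [DPVV23, BHHLT26]. The order $d/\ln d$ is familiar from sphere coverings [BW03] and from the oracle complexity of approximating the squared radius of a body [BGK+01]. We know of no earlier work on continuous selection of volumetric spanners, or on the number of points needed for a continuous John decomposition.

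### 1.1 Continuous Volumetric Spanners

Let $\mathcal K_d$ be the space of compact convex subsets of $\mathbb R^d$ with nonempty interior, with the Hausdorff metric. For a multiset $S=\{x_1,\dots,x_N\}$ write $\mathcal E(S)=\{\sum_j\alpha_jx_j:\sum_j\alpha_j^2\le1\}$. As in [HKM13], $S\subseteq K$ is a *volumetric spanner* of $K$ if $K\subseteq\mathcal E(S)$.

**Definition 1.1.** An *$N$-point rule* consists of continuous maps $x_1,\dots,x_N:\mathcal K_d\to\mathbb R^d$ with $x_j(K)\in K$. It has *ratio* $\rho$ if $K\subseteq\rho\,\mathcal E(\{x_1(K),\dots,x_N(K)\})$ for all $K$. The *continuous order* $\mathbf{corder}(d)$ is the least $N$ for which there is a rule of ratio $1$.

For symmetric bodies there is an easy rule with $d^2$ points. In John's position the body contains the vectors $e_i/\sqrt d$, and we take $d$ copies of each. Our first result shows that exactly a logarithm can be saved.

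**Theorem 1.1.** As $d\to\infty$,
$$\mathbf{corder}(d)=\Big(\frac12+o(1)\Big)\frac{d^2}{\ln d}.$$

All our lower bounds hold even for rules defined only on symmetric bodies.

### 1.2 Approximate Spanners and Designs

Let $\rho(N,d)$ be the infimum of the ratios of $N$-point rules. Without the continuity requirement, the best squared ratio lies between $d/N$ and $d/(N-d+1)$ [BMV23].

One might hope to avoid the obstruction by using weights, so that points fade in and out instead of moving. A *design* on $K$ is a finitely supported probability measure $\mu$ on $K$. Put $M(\mu)=\int xx^\top d\mu$. The *efficiency* (or G-efficiency) of $\mu$ is the largest $\gamma\ge0$ such that
$$\gamma\, yy^\top\preceq d\,M(\mu)\qquad\text{for all }y\in K.$$
It is at most $1$. By the theorems of John and of Kiefer and Wolfowitz [KW60], it equals $1$ for some design with at most $d(d+1)/2$ atoms.

**Definition 1.2.** $\mathbf{eff}(N,d)$ is the supremum of the efficiencies that can be guaranteed on all of $\mathcal K_d$ by a weakly continuous map $K\mapsto\mu_K$, where $\mu_K$ is a design on $K$ with at most $N$ atoms.

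**Theorem 1.2.** Let $\kappa=1-(d/N)^{2/d}$. As $\min\{d,N/d\}\to\infty$,
$$\mathbf{eff}(N,d)=(1+o(1))\,\kappa,\qquad \rho(N,d)^2=(1+o(1))\,\frac d{N\kappa}.$$

Thus polynomially many atoms give efficiency only $O(\ln d/d)$. For efficiency $1/2$, the number of atoms required is $2^{(1/2+o(1))d}$. A case distinction does not help either, unless the cases are very numerous.

**Corollary 1.1.** Let $d\ge2$. Suppose that the symmetric bodies are covered by $R$ open sets, on each of which an $N$-point volumetric spanner can be chosen continuously. Then $R\ge\exp(d^2/4N)/(2N)$. In particular, spanners of size $O(d)$ need $2^{\Omega(d)}$ cases.

### 1.3 Families with Few Parameters

An action set usually ranges over a restricted family. Let $\mathbf{corder}(d,k)$ be the least $N$ with the following property. For every continuous family $(K_\theta)_{\theta\in[0,1]^k}$ of symmetric bodies in $\mathcal K_d$, there are $N$ continuous functions of $\theta$ whose values always form a volumetric spanner of $K_\theta$.

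**Theorem 1.3.** For $d\ge2$ and $k\ge1$, let $F=\min\{d+\sqrt{dk},\ d^2/\ln d\}$. There are absolute constants $c,C>0$ such that
$$cF\le\mathbf{corder}(d,k)\le CF\ln^{3/2}d .$$

So about $d$ parameters come almost for free, $d^2$ parameters cost about $d^{3/2}$ points, and $d^3$ parameters are as hard as the general case. The proof also shows that $\Omega(d^2/\ln d)$ points are needed already for polytopes with $O(d^4)$ vertices. For these, the algorithm of [HKM13] finds $12d$ points in polynomial time.

### 1.4 Structure of the paper

Section 2 collects the tools. Section 3 presents the topological obstruction. Section 4 constructs a matching rule and completes the proofs of Theorems 1.1 and 1.2. Section 5 treats $k$-parameter families, using a small-ball estimate proved in Appendix A.

## 2 Preliminaries

We use the following notation.

- $B$ is the Euclidean unit ball, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.
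- $h_K(z)=\max_{x\in K}\langle x,z\rangle$ is the support function. A body is *symmetric* if $K=-K$.
- A *selection* of a family $(K_\theta)$ is a continuous map $x$ with $x(\theta)\in K_\theta$.
- $c$ and $C$ are positive absolute constants that may change between occurrences.

If $W=\sum_{x\in S}xx^\top$, then $\mathcal E(S)=W^{1/2}B$, and $y\in\mathcal E(S)$ if and only if $yy^\top\preceq W$. The uniform measure on the points of a rule therefore shows that
$$\mathbf{eff}(N,d)\ge\frac d{N\rho(N,d)^2}.\tag{1}$$

### 2.1 The John Ellipsoid

For $K\in\mathcal K_d$, let $T_K$ be the positive definite matrix for which $T_KB$ is the minimum volume ellipsoid containing $K\cup-K$. It depends continuously on $K$ (see, e.g., [MSW13]). We say that $K$ is in *John's position* if $T_K=I$. Since $K\mapsto T_K^{-1}K$ is continuous, it suffices to construct selections for bodies in this position.

**Theorem 2.1** (John; see [Bal97]). If $K$ is in John's position, there is a finitely supported random unit vector $u\in K$ with $\mathbb E\,uu^\top=I/d$. If $K$ is also symmetric, then $B/\sqrt d\subseteq K$.

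### 2.2 Probabilistic Tools

Let $\gamma_d$ be the standard Gaussian measure and $\sigma$ the uniform probability measure on the unit sphere. We use the standard bound $\int e^{\langle g,y\rangle}d\sigma(g)\le e^{|y|^2/2d}$, and the fact that the sphere has an $\eta$-net of size at most $(1+2/\eta)^d$.

**Theorem 2.2** ([Kha67, Šid67]). If $A$ is a symmetric convex set and $H=\{x:|\langle x,z\rangle|\le t\}$, then $\gamma_d(A\cap H)\ge\gamma_d(A)\gamma_d(H)$.

The next statement is the usual consequence of the Hoeffding and Bernstein inequalities and a net argument [Ver18, Chapters 2 and 4].

**Theorem 2.3.** Take $n$ independent copies of a random vector $X\in\mathbb R^d$ such that $\langle X,y\rangle$ has subgaussian norm at most $b$ for all unit $y$. Let $d\le t\le n$. With probability at least $1-4e^{-t}$, the empirical mean is within $Cb\sqrt{t/n}$ of $\mathbb EX$, and the empirical second moment matrix is within $Cb^2\sqrt{t/n}$ of $\mathbb EXX^\top$ in operator norm.

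**Theorem 2.4** (Lovász local lemma; see [AS16]). Consider finitely many events of probability at most $p$, each determined by a subset of a family of independent random variables. Suppose that each event shares variables with at most $D$ events, itself included. If $epD\le1$, then with positive probability none of them occurs.

### 2.3 Removing Weights

In a convex set, weights can be turned into repetitions continuously.

**Lemma 2.1.** Let $x_1,\dots,x_n$ be selections of a family of convex sets. Let $w_1,\dots,w_n\ge0$ be continuous functions with $\sum_aw_a+2n\le N$. Then there are selections $y_1,\dots,y_N$ with $\sum_jy_jy_j^\top\succeq\sum_aw_ax_ax_a^\top$.

*Proof.* Cut $[0,N]$ into consecutive intervals $I_1,\dots,I_n$, where $I_a$ has length $w_a+2$ for $a<n$ and $I_n$ is the remainder. Put
$$y_j=\sum_a\operatorname{length}(I_a\cap[j-1,j])\,x_a .$$
This is a convex combination with continuous coefficients. Each $I_a$ contains at least $w_a$ of the intervals $[j-1,j]$, and $y_j=x_a$ for those $j$. ∎

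## 3 A Topological Obstruction

We first show that a continuous rule is sometimes forced to use only short vectors. Let $\Delta_k$ be the simplex of probability vectors $w=(w_0,\dots,w_k)$. Given symmetric bodies $P_0,\dots,P_k$, define
$$K_w=\operatorname{conv}\bigcup_a\frac{w_a}{\|w\|_\infty}P_a .$$
This is a continuous family of symmetric bodies, and each $K_w$ contains one of the $P_a$.

**Lemma 3.1.** Let $r>0$. Suppose that for any $N$ unit vectors $z_1,\dots,z_N$ there is an index $a$ with $h_{P_a}(z_j)\le r$ for all $j$. Let $\mu_w$ be a design on $K_w$ with at most $N$ atoms, weakly continuous in $w\in\Delta_k$. Then for some $w$, every atom of $\mu_w$ has norm at most $r$.

*Proof.* Suppose not. Consider the continuous functions
$$\varphi_a(w)=\int\big(h_{P_a}(x)-r|x|\big)_+\,d\mu_w(x).$$
Given $w$, choose an atom $x$ with $|x|>r$. Since $x\in K_w$,
$$r|x|<|x|^2\le h_{K_w}(x)=\max_a\frac{w_a}{\|w\|_\infty}h_{P_a}(x).$$
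Hence $w_a\varphi_a(w)>0$ for some $a$, and we may define a continuous map $f:\Delta_k\to\Delta_k$ by
$$f(w)_a=\frac{w_a\varphi_a(w)}{\sum_bw_b\varphi_b(w)} .$$
This map sends every face into itself. By a standard form of the Knaster–Kuratowski–Mazurkiewicz lemma [KKM29], it is therefore onto.

Choose $w$ that is mapped to the barycenter. Then $\varphi_a(w)>0$ for every $a$. But the hypothesis, applied to the directions of the nonzero atoms of $\mu_w$, gives an index with $\varphi_a(w)=0$. ∎

We apply the lemma with one body for each possible output of the rule, up to a small error. For an $N$-tuple $z$ of unit vectors, let
$$P(z,r)=\{u\in B:\ |\langle u,z_j\rangle|\le r\text{ for all }j\},$$
and let $v(N,r)=\inf_z(\operatorname{vol}P(z,r)/\operatorname{vol}B)^{1/d}$.

**Lemma 3.2.** For every $r>0$, $\ \mathbf{eff}(N,d)\le r^2/v(N,r)^2$.

*Proof.* Fix $\eta>0$. Choose tuples $z^0,\dots,z^k$ such that every $N$-tuple of unit vectors is within $\eta$ of one of them, vector by vector. The bodies $P_a=P(z^a,r)$ satisfy the hypothesis of Lemma 3.1 with $r+\eta$ in place of $r$.

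Given a continuous choice of designs of efficiency at least $\gamma>0$, we thus find a body $K_w$ whose design has a moment matrix $M$ with $\operatorname{Tr}M\le(r+\eta)^2$. The ellipsoid $(dM/\gamma)^{1/2}B$ contains $K_w$, and hence some $P_a$. Comparing volumes and using the AM–GM inequality,
$$v(N,r)^2\le\det(dM/\gamma)^{1/d}\le\operatorname{Tr}M/\gamma\le(r+\eta)^2/\gamma .$$
Let $\eta\to0$. ∎

It remains to bound the volume of an intersection of slabs. Both arguments below are classical; for the second, compare [Glu89].

**Lemma 3.3.**

1. If $r^2=1-(2N)^{-2/d}$, then $v(N,r)\ge2^{-1/d}$.
2. If $0<\delta d\le N/2$ and $r^2=\frac2d\ln\frac N{\delta d}$, then $v(N,r)\ge1-\sqrt{4\delta+2/d}$.

*Proof.* For part 1, if $u\in B$ and $\langle u,z_j\rangle>r$, then $|u-rz_j|^2\le1-r^2$. So each of the $2N$ caps removed from $B$ lies in a half-ball of radius $\sqrt{1-r^2}$. Their total volume is at most $N(1-r^2)^{d/2}\operatorname{vol}B=\frac12\operatorname{vol}B$.

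For part 2, each slab $\{|\langle x,z_j\rangle|\le r\sqrt d\}$ has Gaussian measure at least $1-e^{-r^2d/2}=1-\delta d/N$. Also $\gamma_d(\sqrt dB)\ge\frac12$. Theorem 2.2 gives
$$\gamma_d\big(\sqrt d\,P(z,r)\big)\ge\tfrac12e^{-2\delta d}.$$
Write $\operatorname{vol}P(z,r)=v^d\operatorname{vol}B$, where $v\le1$. Among sets of a given volume, the centered ball has the largest Gaussian measure. By the Chernoff bound for the $\chi^2$ distribution,
$$\gamma_d\big(\sqrt d\,P(z,r)\big)\le\gamma_d(v\sqrt dB)\le\big(ve^{(1-v^2)/2}\big)^d\le e^{-d(1-v)^2/2}.$$
Together these give $(1-v)^2\le4\delta+2/d$. ∎

*Proof of the upper bound on $\mathbf{eff}$ in Theorem 1.2.* Put $L=\ln(N/d)$, so that $L\to\infty$ and $\kappa=1-e^{-2L/d}$.

If $L\le\sqrt d$, use part 2 with $\delta=1/L$. Then $r^2=2(L+\ln L)/d=(1+o(1))\kappa$.

If $L>\sqrt d$, use part 1. By concavity of $t\mapsto1-e^{-t}$, we have $r^2\le(1+\ln(2d)/L)\kappa=(1+o(1))\kappa$.

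In both cases $v(N,r)\to1$, so Lemma 3.2 gives
$$\mathbf{eff}(N,d)\le(1+o(1))\kappa.\tag{2}$$
∎

*Proof of Corollary 1.1.* Mix the uniform measures on the $R$ spanners using a partition of unity subordinate to the cover. The result is a continuous design on symmetric bodies, with at most $RN$ atoms and efficiency at least $d/N$. The proof of Lemma 3.2 uses only symmetric bodies. With part 1 of Lemma 3.3 it gives
$$\frac dN\le4^{1/d}\big(1-(2RN)^{-2/d}\big)\le\frac{4\ln(2RN)}d .$$
Rearranging proves the claim. ∎

## 4 Existence of Optimal Continuous Spanners

The construction encodes a random contact point $u$ by a codeword from a fixed list, and outputs the conditional mean of $u$ given the codeword. The quality of the output is certified by convex conditions, and this is what permits a continuous choice.

The list is a random spherical code, as in rate-distortion theory [Wyn67]. Unbiased encoding through the convex hull of a code appears in [GKMM21]. For the sharp constant we need the codeword to be nearly isotropic as well.

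**Lemma 4.1.** Let $d\ge3$, let $\ell$ exceed a sufficiently large absolute constant, and let $n=\lceil2d\ell^6e^\ell\rceil$. There are unit vectors $g_1,\dots,g_n$ and a number $\tau>0$ with
$$\tau^2\ge(1-C/\ell)\big(1-e^{-2(\ell-\ln\ell)/d}\big)$$
such that the following holds. Every finitely supported random unit vector $u$ with $\mathbb E\,uu^\top=I/d$ can be coupled with a random index $J\in[n]$ so that
$$\mathbb E[g_J\mid u]=\tau u,\qquad\mathbb E\,g_Jg_J^\top\preceq(1+C/\ell)\,I/d .$$

*Proof.* **Caps.** Choose $r\in(0,1)$ so that the cap $\{g:\langle g,v\rangle\ge r\}$ around a unit vector $v$ has measure $e^{-\ell}$. Let $\sigma_v$ be the uniform distribution on this cap. By symmetry its mean is $\lambda v$, where $\lambda\ge r$ and $\lambda\ge\int|\langle g,v\rangle|\,d\sigma\ge c/\sqrt d$. Its second moment matrix has the form
$$\Sigma_v=\alpha vv^\top+\beta(I-vv^\top),\qquad\alpha+(d-1)\beta=1 .$$
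Since $\sigma_v\le e^\ell\sigma$, the one-dimensional marginals of $\sigma_v$ have subgaussian norm at most $C\sqrt{\ell/d}$. In particular, $\lambda\le C\sqrt{\ell/d}$ and $\alpha,\beta\le C\ell/d$.

Under $\sigma$, the density of $\langle g,v\rangle$ is $c_d(1-t^2)^{(d-3)/2}$ with $c_d\ge c\sqrt d$. Integrating $t$ against it over $[r,1]$ gives
$$\lambda e^{-\ell}=\frac{c_d}{d-1}(1-r^2)^{(d-1)/2}.$$
Thus $(1-r^2)^{d/2}\le C\sqrt\ell\,e^{-\ell}\le\ell e^{-\ell}$, and so
$$\lambda^2\ge r^2\ge1-e^{-2(\ell-\ln\ell)/d}.\tag{3}$$

**The code.** Let $\eta=\ell^{-2}$, and let $V$ be an $\eta$-net of the sphere with $|V|\le(3\ell^2)^d$. Draw $g_1,\dots,g_n$ independently from $\sigma$.

Fix $v\in V$. With probability at least $1-e^{-d\ell^6/4}$, at least $d\ell^6$ of the points fall in the cap around $v$. Conditioned on which points do, they are independent with law $\sigma_v$. Let $q_v$ be the uniform distribution on them, and let $m_v$ be its mean. Apply Theorem 2.3 with $t=d\sqrt\ell$. Except with total probability $5e^{-d\sqrt\ell}$,
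$$|m_v-\lambda v|\le\frac{C\ell^{-9/4}}{\sqrt d}\le\eta\lambda,\qquad\|M(q_v)-\Sigma_v\|\le\frac{C\ell^{-7/4}}d\le\frac1{\ell d}.$$
By a union bound, we may fix a code for which this holds for all $v\in V$.

**The coupling.** For a unit vector $u$, choose $v\in V$ within $\eta$ of $u$. Then $|m_v-\lambda u|\le2\eta\lambda$. In particular $\langle m_v,u\rangle\ge\lambda/2$. As $u$ is arbitrary, the convex hull of $\{m_{v'}:v'\in V\}$ contains $(\lambda/2)B$.

It follows that $(\lambda u-m_v)/(4\eta)$ is the mean of some mixture $q'$ of the distributions $q_{v'}$. Given $u$, draw $g_J$ from
$$q(u)=\frac{q_v+4\eta q'}{1+4\eta}.$$
Its mean is $\tau u$ with $\tau=\lambda/(1+4\eta)$, and (3) gives the stated bound on $\tau$.

We have $\|\Sigma_v-\Sigma_u\|\le C\eta\ell/d$ and $\|M(q')\|\le C\ell/d$. Therefore $M(q(u))\preceq\Sigma_u+\frac C{\ell d}I$. Finally, $\mathbb E\,\Sigma_u=(\alpha-\beta)I/d+\beta I=I/d$. ∎

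**Lemma 4.2.** Let $\ell,n,\tau$ be as in Lemma 4.1. On the space of bodies in John's position there are selections $x_1,\dots,x_n$ and a continuous probability vector $p$ with
$$\sum_ap_ax_ax_a^\top\succeq(1-C/\ell)\,\frac{\tau^2}d\,I .$$

*Proof.* Let $\varepsilon=2C/\ell$, where $C$ is the constant of Lemma 4.1. Consider pairs $(p,y)$, where $p$ is a strictly positive probability vector and $y=(y_1,\dots,y_n)\in(\mathbb R^d)^n$. Call such a pair *admissible* for $K$ if
$$\frac{y_a}{p_a}\in\operatorname{int}K\ \text{ for all }a,\qquad\Big\|\sum_ay_ag_a^\top-\frac\tau dI\Big\|<\frac{\varepsilon\tau}d,\qquad\Big\|\sum_ap_ag_ag_a^\top\Big\|<\frac{1+\varepsilon}d .$$

To see that one exists, take $u$ from Theorem 2.1 and $J$ from Lemma 4.1. Put $p_a=\Pr[J=a]$ and $y_a=\mathbb E[u\mathbf 1_{J=a}]\in p_aK$. Then $\sum_ay_ag_a^\top=\mathbb E\,ug_J^\top=\tau I/d$, and the third condition holds too. Now fix $x_0\in\operatorname{int}K$, and mix in the pair with entries $(1/n,x_0/n)$ with a small positive weight. This secures positivity and the first condition.

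The pairs admissible for $K$ form a convex set. Moreover, a pair admissible for $K$ is admissible for all nearby bodies. Averaging admissible pairs with a locally finite partition of unity, as in Browder's selection theorem [Bro68], therefore gives an admissible pair that depends continuously on $K$.

Put $x_a=y_a/p_a$. For every unit vector $z$, the Cauchy–Schwarz inequality gives
$$\frac{(1-\varepsilon)\tau}d\le\sum_ap_a\langle x_a,z\rangle\langle g_a,z\rangle\le\Big(\sum_ap_a\langle x_a,z\rangle^2\Big)^{1/2}\Big(\frac{1+\varepsilon}d\Big)^{1/2}.$$
Squaring proves the lemma. ∎

*Proof of Theorem 1.2.* Let $L=\ln(N/d)$ and $\ell=L-8\ln L$. Then $n\le2N/L^2+1=o(N)$. By concavity of $1-e^{-t}$, also $\tau^2\ge(1-o(1))\kappa$.

Apply Lemma 2.1 to the selections of Lemma 4.2, with weights $w_a=(N-2n)p_a$. We obtain $N$ selections whose outer products sum to at least $(1-o(1))(N\kappa/d)I$. A body in John's position lies in $B$, so
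$$\rho(N,d)^2\le(1+o(1))\frac d{N\kappa}.$$
Together with (1) and (2), this gives
$$(1-o(1))\kappa\le\frac d{N\rho(N,d)^2}\le\mathbf{eff}(N,d)\le(1+o(1))\kappa,$$
which proves both assertions. ∎

*Proof of Theorem 1.1.* Fix $b>0$ and let $N=\lfloor bd^2/\ln d\rfloor$. Then $\kappa=(2+o(1))\ln d/d$, so $\rho(N,d)^2\to1/(2b)$. For large $d$, an $N$-point rule of ratio $1$ therefore exists if $b>1/2$ and does not exist if $b<1/2$. In the second case no smaller rule exists either, since a rule can be padded by repeating a point. ∎

## 5 Spanners for Families with Few Parameters

We now prove Theorem 1.3. The quantity $\mathbf{corder}(d,k)$ is nondecreasing in $k$. It is at most $Cd^2/\ln d$, by Theorem 1.1 for large $d$ and by the $d^2$-point rule for small $d$. We may therefore assume that $k\le d^3$.

### 5.1 The Lower Bound

**Lemma 5.1.** If $q$ is a positive integer with $q\ln(2d(k+1))\le d$, then $\mathbf{corder}(d,k)\ge\min\{k/q,\ dq/36\}$.

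*Proof.* Let $P_0,\dots,P_k$ be independent uniformly random rotations of $\operatorname{conv}\{\pm e_i\}$. Fix $q$ distinct indices and a vertex label for each. The corresponding vertices are independent with law $\sigma$. A Chernoff bound over a $\frac12$-net shows that their sum has norm greater than $6\sqrt q$ with probability at most $5^de^{-9d/2}\le e^{-2d}$. There are at most $(2d(k+1))^q\le e^d$ choices of indices and labels. So we can fix rotations for which all these sums have norm at most $6\sqrt q$.

Let $r=6/\sqrt q$. Every unit vector $z$ then satisfies $h_{P_a}(z)>r$ for fewer than $q$ indices $a$. So the hypothesis of Lemma 3.1 holds whenever $Nq\le k$.

The simplex $\Delta_k$ is homeomorphic to $[0,1]^k$. Suppose that the family $(K_w)$ has a continuous spanner $x_1,\dots,x_N$ with $N\le k/q$. By Lemma 3.1, for some $w$ all the $x_j$ have norm at most $r$. Since $K_w$ contains an orthonormal basis, we get $d\le\operatorname{Tr}\sum_jx_jx_j^\top\le36N/q$. ∎

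*Proof of the lower bound in Theorem 1.3.* Take
$$q=\Big\lfloor\min\Big\{\sqrt{k/d},\ \frac d{\ln(2d(k+1))}\Big\}\Big\rfloor .$$
If $q\ge1$, Lemma 5.1 gives the bound $c\min\{\sqrt{dk},d^2/\ln d\}$, which we combine with the trivial bound $d$. If $q=0$, then either $k<d$ or $d$ is bounded by a constant, and the trivial bound suffices. ∎

For $k=d^3$, the bodies $K_w$ used here have at most $2d(d^3+1)$ vertices, as claimed in the introduction.

### 5.2 The Upper Bound

Assume that every $K_\theta$ is in John's position. Each output point will be an average of $s$ random vectors, which are resampled as $\theta$ varies. A vector must shrink to zero in order to be resampled continuously. With the shifted grids used in Kolmogorov's superposition theorem (see [Ost65]), at most $k$ vectors are shrunk at any given $\theta$.

Averaging costs a factor $s$ in squared length, so about $sd$ points are needed. They contain about $s^2d$ vectors, and this number must exceed $k$. This explains the size $\sqrt{dk}$.

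We need the following estimate, proved in Appendix A.

**Lemma 5.2.** There is an absolute constant $c_1>0$ with the following property. Let $Z_1,\dots,Z_q$ be independent symmetric random vectors with $\mathbb E|Z_i|\ge\frac15$, $\ \mathbb E|Z_i|^2\le1$ and $\|\mathbb EZ_iZ_i^\top\|\le1/q$. Then for every fixed vector $v$,
$$\Pr\Big[\big|v+\textstyle\sum_iZ_i\big|^2\le c_1q\Big]\le3e^{-c_1q}.$$

Let $C_1$ be a sufficiently large absolute constant, and set
$$s=2\Big\lceil C_1\Big(1+\sqrt{(k\ln d)/d}\Big)\Big\rceil,\qquad m=\lceil8/c_1\rceil\,sd,\qquad n=sm .$$
We build the spanner in rounds of $m$ points. The next lemma describes one round.

**Lemma 5.3.** Let $Y_\theta$ be continuous in $\theta$, with $0\prec Y_\theta\preceq I$. There are selections $x_1,\dots,x_m$ such that $W_\theta=\sum_jx_j(\theta)x_j(\theta)^\top$ satisfies
$$\operatorname{Tr}\big(Y_\theta(I+W_\theta)^{-1}\big)\le\max\{\tfrac34\operatorname{Tr}Y_\theta,\ 2s\}\qquad\text{for all }\theta .$$

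*Proof.* Let $\hat Y_\theta=dY_\theta/\operatorname{Tr}Y_\theta$ and $\eta=1/(100m)$. By uniform continuity, we may rescale the parameter cube to $[0,H]^k$, with $H$ an integer, so that $\|\theta-\theta'\|_\infty\le1$ implies
$$d_{\rm Haus}(K_\theta,K_{\theta'})\le\eta,\qquad\|\hat Y_\theta-\hat Y_{\theta'}\|\le\eta,\qquad|\operatorname{Tr}Y_\theta-\operatorname{Tr}Y_{\theta'}|\le1.\tag{4}$$

**The random vectors.** We use a reweighting similar to that of [HKM13, Algorithm 2]. Let $\mu$ be the law of the vector in Theorem 2.1 for $K_\theta$, multiplied by a random sign. Draw $u$ with probability $\frac12(1+u^\top\hat Y_\theta u)\mu(u)$, and put $\xi=u/(1+u^\top\hat Y_\theta u)^{1/2}$. The law $\nu_\theta$ of $\xi$ is symmetric, and
$$\xi\in K_\theta,\qquad\mathbb E\,\xi\xi^\top=\frac I{2d},\qquad\xi^\top\hat Y_\theta\xi\le1.\tag{5}$$

For $i\in[n]$, the $i$-th grid consists of the unit cubes of the lattice $\mathbb Z^k+\frac in(1,\dots,1)$. For each grid and each of its cubes that meets $[0,H]^k$, choose a parameter $\theta'$ in that cube and draw an independent vector from $\nu_{\theta'}$. Define
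$$\chi_i(\theta)=\min\Big\{1,\ 2n\min_{l\le k}\operatorname{dist}\big(\theta_l,\mathbb Z+\tfrac in\big)\Big\}.$$
Let $\xi_i(\theta)$ be $\chi_i(\theta)$ times the vector drawn for the cube of grid $i$ that contains $\theta$. Since $\chi_i$ vanishes on the boundaries of these cubes, $\xi_i$ is well defined and $2n$-Lipschitz with respect to $\|\cdot\|_\infty$.

Each coordinate $\theta_l$ is at distance less than $1/(2n)$ from at most one of the sets $\mathbb Z+i/n$. Hence, at every $\theta$, all but at most $k$ indices have $\chi_i(\theta)=1$.

Split $[n]$ into $m$ blocks of size $s$, and let $\tilde x_j(\theta)$ be the average of $\xi_i(\theta)$ over block $j$. By (4), this vector is within $\eta$ of $K_\theta$. Let $x_j(\theta)$ be its nearest point in $K_\theta$. Then $x_j$ is a selection, and both $x_j$ and $\tilde x_j$ take values in $B$.

**The bad events.** A *test point* is a point $\theta\in\frac\eta{2n}\mathbb Z^k\cap[0,H]^k$ with $\operatorname{Tr}Y_\theta\ge s$. Fix one and drop it from the notation. Put
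$$R_j=\Big(I+\sum_{j'\le j}\tilde x_{j'}\tilde x_{j'}^\top\Big)^{-1},\qquad\Psi_j=\operatorname{Tr}(\hat YR_j).$$
The test point is *bad* if $\Psi_m>d/2$. We have $\Psi_0=d$, and by the Sherman–Morrison formula,
$$\Psi_{j-1}-\Psi_j\ge\tfrac12\,\big|\hat Y^{1/2}R_{j-1}\tilde x_j\big|^2.\tag{6}$$

Call a block *regular* if at least $s/2$ of its indices have $\chi_i=1$. At most $2k/s\le m/4$ blocks are not regular.

Let block $j$ be regular. Condition on the earlier blocks, and suppose that $\Psi_{j-1}>d/2$. Choose $s/2$ indices of the block with $\chi_i=1$, and for these put $Z_i=\hat Y^{1/2}R_{j-1}\xi_i$. By (5),
$$\mathbb EZ_iZ_i^\top=\frac{\hat Y^{1/2}R_{j-1}^2\hat Y^{1/2}}{2d}\preceq\frac Y{2\operatorname{Tr}Y}.$$
The right side has trace $1/2$ and norm at most $1/(2s)$. Moreover,
$$\mathbb E\langle Z_i,\hat Y^{1/2}\xi_i\rangle=\frac{\Psi_{j-1}}{2d}>\frac14 ,$$
while $|\hat Y^{1/2}\xi_i|\le\sqrt{1+\eta}$ by (4) and (5). Hence $\mathbb E|Z_i|\ge1/5$.

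Condition also on the remaining vectors of the block, and apply Lemma 5.2 with $q=s/2$. By (6), the event $\Psi_{j-1}-\Psi_j<c_1/(4s)$ has conditional probability at most $3e^{-c_1s/2}$. Say that a regular block *fails* if this event occurs and $\Psi_{j-1}>d/2$.

If the test point is bad, then $\Psi_j>d/2$ throughout. So at most $2sd/c_1\le m/4$ blocks decrease $\Psi$ by $c_1/(4s)$ or more, and at least $m/2$ regular blocks fail. For $C_1$ large, this has probability at most
$$2^m\big(3e^{-c_1s/2}\big)^{m/2}\le e^{-c_1n/8}.$$

Two test points share a random vector only if their $\ell_\infty$-distance is at most $1$. We may therefore take $D=(401n^2)^k$ in Theorem 2.4. Since $n\ge C_1^2k\ln d$ and $k\le d^3$, a sufficiently large $C_1$ ensures that $c_1n/8\ge1+k\ln(401n^2)$. Hence some outcome has no bad test point. Fix such an outcome.

**Arbitrary parameters.** If $\operatorname{Tr}Y_\theta\le2s$, there is nothing to prove. Otherwise, by (4), there is a test point $\theta'$ within $\eta/(2n)$ of $\theta$. Then $|x_j(\theta)-\tilde x_j(\theta')|\le2\eta$ for every $j$. The two sums of outer products differ by at most $4\eta m$ in norm, and so do $(I+W_\theta)^{-1}$ and $R_m(\theta')$. Therefore
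$$\operatorname{Tr}\big(\hat Y_\theta(I+W_\theta)^{-1}\big)\le\frac d2+4\eta md+\eta d\le\frac{3d}4 .$$
Multiplying by $\operatorname{Tr}Y_\theta/d$ completes the proof. ∎

*Proof of the upper bound in Theorem 1.3.* We use the potential function of the matrix multiplicative weights method. Let $A_\theta$ be the sum of the outer products of the selections made so far, initially $0$. In each round, apply Lemma 5.3 with $Y_\theta=e^{-A_\theta}$. By the Golden–Thompson inequality [Bha97] and the bound $e^{-W}\preceq(I+W)^{-1}$,
$$\operatorname{Tr}e^{-A_\theta-W_\theta}\le\operatorname{Tr}\big(e^{-A_\theta}e^{-W_\theta}\big)\le\max\{\tfrac34\operatorname{Tr}e^{-A_\theta},\ 2s\}.$$
After $O(\ln d)$ rounds, $Y_\theta=e^{-A_\theta}$ has trace at most $2s$ for every $\theta$.

We cover what remains using the inscribed ball. For $i\in[d]$, put
$$y_i=Y_\theta^{1/2}e_i,\qquad w_i=1+d|y_i|^2,\qquad z_i=y_i/\sqrt{w_i}.$$
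Then $z_i\in B/\sqrt d\subseteq K_\theta$, so the $z_i$ are selections. Also $\sum_iw_iz_iz_i^\top=Y_\theta$ and $\sum_iw_i\le d+2sd$. Lemma 2.1 provides $2sd+3d$ further selections whose outer products sum to at least $Y_\theta$.

The sum over all selections is now at least $A_\theta+e^{-A_\theta}\succeq I$. Since $K_\theta\subseteq B$, they form a volumetric spanner. Their number is
$$O(sd\ln d)=O\big(d\ln d+\sqrt{dk}\,\ln^{3/2}d\big).$$
Together with the bound $Cd^2/\ln d$, this proves the theorem. ∎

**Discussion.** The optimal rule of Section 4 outputs averages of contact points, which can lie deep inside the body. Lemma 3.1 shows that short vectors are unavoidable: on some bodies that contain unit vectors, every point of a polynomial-size continuous rule has length $O(\sqrt{\ln d/d})$. Our upper bounds are existence results, and we have not estimated their running time or Lipschitz constants. We also do not know whether the factor $\ln^{3/2}d$ in Theorem 1.3 can be removed.

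## A A Small-Ball Bound for Sums of Random Vectors

*Proof of Lemma 5.2.* Let $\phi_i(g)=\mathbb E\cos\langle g,Z_i\rangle$, which by symmetry is the characteristic function of $Z_i$. It is $q^{-1/2}$-Lipschitz, because
$$|\phi_i(g)-\phi_i(g')|\le\mathbb E|\langle g-g',Z_i\rangle|\le|g-g'|/\sqrt q .$$

The Paley–Zygmund inequality gives $\Pr[|Z_i|\ge1/10]\ge1/100$. So there is an absolute constant $c_0\in(0,\frac12)$ such that, for a standard Gaussian vector $g$,
$$\mathbb E_g\,\phi_i(g)=\mathbb E\,e^{-|Z_i|^2/2}\in[0,1-2c_0].$$
Gaussian concentration for Lipschitz functions yields $\Pr[|\phi_i(g)|>1-c_0]\le2e^{-c_0^2q/2}$.

By independence and Hölder's inequality,
$$\mathbb E\,e^{-|v+\sum_iZ_i|^2/2}=\mathbb E_g\Big[\cos\langle g,v\rangle\prod_i\phi_i(g)\Big]\le\max_i\mathbb E_g|\phi_i(g)|^q\le(1-c_0)^q+2e^{-c_0^2q/2}\le3e^{-c_0^2q/2}.$$
Markov's inequality now gives the lemma with $c_1=c_0^2/3$. ∎
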